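# Temporal-Difference Learning Does Not Always Find the Top Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning agents often learn their features by predicting many value functions with temporal-difference (TD) learning. The standard account is that these features converge to the top eigenvectors of the transition matrix. Le Lan et al. (2023) gave a local argument for this and left open whether it holds with probability one. We settle the question in their setting, for on-policy chains with distinct real eigenvalues. The account is correct for one or two features and fails for every larger number. TD can converge to the *bottom* eigenvectors, and a parity rule describes exactly which sets of eigenvectors can attract it. With four or more features it can fail to converge from almost every orthonormal initialization. Our analysis writes the linearized update as a sum of Kronecker products, following a recent study of Transformer oversmoothing, and shows that the last-layer weights can change which eigenvectors dominate. Reparameterizing these weights restores convergence to the top eigenvectors for any number of features.

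## 1 Introduction

Auxiliary prediction tasks are a standard way to train the representation of a reinforcement learning agent (Jaderberg et al., 2017; Farebrother et al., 2023). They are usually learned by TD. Their success is commonly explained spectrally: TD should extract the slowly varying eigenvectors of the transition matrix (Lyle et al., 2021; Le Lan et al., 2023), which are classical features for value approximation (Mahadevan & Maggioni, 2007). However, TD is not in general a gradient method. For non-symmetric transitions, the explanation rests on showing that certain other equilibria are unstable.

Does this force TD to the top eigenvectors? We answer the question with an idea from a different area. Dovonon et al. (2024) vectorized a Transformer layer into a Kronecker product of a weight matrix and a stochastic matrix. They found that the weights can move dominance from the top eigenvector of the stochastic matrix to its bottom one. We find a similar structure in TD, and show that:

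- (a) With at most two features, TD finds the top eigenvectors almost surely.
- (b) With three or more, other subspaces can attract it. We determine exactly which ones, and there can be exponentially many at once.
- (c) With four or more, there are chains on which it almost never converges from an orthonormal initialization, although the top subspace exists.

The analysis also gives a reparameterization that removes both failures.

## 2 Background & Related Work

### 2.1 The TD Update

Let $P$ be the transition matrix of a fixed policy on $n$ states. Let $\gamma\in(0,1)$ be the discount and put $L=I-\gamma P$. The agent has features $\Phi\in\mathbb R^{n\times d}$ of rank $d<n$ and last-layer weights $W\in\mathbb R^{d\times n}$.

As in Theorem 1 of Le Lan et al. (2023), states are sampled uniformly and there is one auxiliary reward per state. The product $\Phi W$ then estimates $L^{-1}$. The expected TD update with step size $\alpha$ is

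$$\Phi\leftarrow\Phi-\alpha(L\Phi W-I)W^\top,\qquad W\leftarrow W-\alpha\,\Phi^\top(L\Phi W-I).\tag{1}$$

Le Lan et al. study the continuous-time version in which $W$ is at its fixed point at all times:

$$\dot\Phi=-(L\Phi W-I)W^\top,\qquad W=(\Phi^\top L\Phi)^{-1}\Phi^\top.\tag{2}$$

We analyze eq. (2) and return to eq. (1) in Section 3.4.

### 2.2 What Does It Mean to Find the Top Eigenvectors?

Suppose $P$ has eigenvalues $1=\lambda_1>\dots>\lambda_n$, with eigenvectors $v_1=\mathbf 1,v_2,\dots,v_n$. For an index set $\mathcal I$, write $V_{\mathcal I}=\operatorname{span}\{v_i:i\in\mathcal I\}$. The *top subspace* is $V_{\{1,\dots,d\}}$.

**Definition 1 (Global Selection).** For Lebesgue-almost every $\Phi_0$, the column span of $\Phi_t$ converges to the top subspace.

**Definition 2 (Conditional Selection).** For Lebesgue-almost every $\Phi_0$, the column span of $\Phi_t$ either converges to the top subspace or does not converge.

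The first property implies the second. Le Lan et al. present their theorem as a step toward the second.

### 2.3 The Theory of Bootstrapped Representations

**TD learning.** Le Lan et al. (2023) is the closest work. They identify the equilibria of eq. (2) with the invariant subspaces of $P$. For real diagonalizable $P$, they show that a non-top matrix of eigenvectors $\Phi=(v_{i_1},\dots,v_{i_d})$ is unstable. They also give a non-convergent example, in which complex eigenvalues prevent a top subspace from existing.

Lyle et al. (2021) obtain spectral descriptions for tabular value functions and in a limit with infinitely many prediction heads. Ollivier (2018) and Tang & Munos (2023) use reversibility, under which on-policy TD descends an objective. The classical on-policy divergence example (Tsitsiklis & Van Roy, 1997) uses a specially designed nonlinear approximator.

**Latent self-prediction.** A related method predicts the next state's features. Most analyses of it assume symmetric transitions (Tang et al., 2023; Khetarpal et al., 2024; Senge, 2026). Voelcker et al. (2024) state an instability result for non-top subspaces when the eigenvalues are real and positive.

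**Weights and spectra.** We take three things from Dovonon et al. (2024): the vectorized update, the question of which eigenvalue dominates, and the strategy of controlling the answer through the weights. It is classical that multiplication by a positive definite matrix can change the stability of a non-symmetric matrix (Ostrowski & Schneider, 1962). In TD this factor is determined by $P$ and the features, so we must find out what it can actually do.

## 3 Does TD Always Find the Top Eigenvectors?

Consider $\gamma=0.9$, $d=3$ and the doubly stochastic matrix

$$P=\frac1{40}\begin{pmatrix}17&3&15&5\\17&3&19&1\\1&19&3&17\\5&15&3&17\end{pmatrix}.\tag{3}$$

Its eigenvalues are $1,\ 0.1,\ 0,\ -0.1$, and $v_2=(1,-1,-1,1)^\top$. We would expect TD to discard $v_4$. Yet from an open set of initializations it converges to $V_{\{1,3,4\}}$, in which *every feature is orthogonal to $v_2$*. The Appendix verifies this. We now explain why it happens.

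### 3.1 Preliminaries

**Assumption 1.** The matrix $P$ has positive entries, is doubly stochastic, and has distinct real eigenvalues.

We make this assumption throughout, and all our examples satisfy it. It makes uniform sampling on-policy and guarantees a top subspace of every dimension. It also gives

$$x^\top(I-P)x=\tfrac12\sum_{a,b}P_{ab}(x_a-x_b)^2\ge0,\tag{4}$$

with equality only for constant $x$. Hence $x^\top Lx\ge(1-\gamma)\|x\|^2$, and eq. (2) is well defined.

Let $\Pi$ be the orthogonal projector onto the span of $\Phi$.

**Proposition 1 (cf. Le Lan et al., 2023; Tang et al., 2023).** *Eq. (2) is equivalent to*

$$\dot\Phi=\gamma(I-\Pi)P\Phi H,\qquad H:=WW^\top\succ0.\tag{5}$$

*It conserves $\Phi^\top\Phi$, and its solutions exist for all time. Its equilibria are the bases of the subspaces $V_{\mathcal I}$ with $|\mathcal I|=d$.*

All proofs are in the Appendix.

### 3.2 The Eigenvalues

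Fix $\mathcal I$. Let $U$ and $U_\perp$ be orthonormal bases of $V_{\mathcal I}$ and its orthogonal complement. Features whose span is near $V_{\mathcal I}$ can be written uniquely as $\Phi=(U+U_\perp Z)K$. Here $Z$ describes the subspace and the invertible matrix $K$ describes its basis. Define

$$M=U^\top PU,\quad B=U_\perp^\top PU_\perp,\quad R=(I-\gamma M)^{-1},\quad S=KK^\top,\quad \hat H=RR^\top S^{-1}.$$

At $Z=0$ we have $\hat H=KHK^{-1}$, so $\hat H$ is the weight matrix $H$ expressed in the basis $U$.

**Lemma 1.** *Near $Z=0$ we have $\dot K=O(\|Z\|^2)$ and*

$$\operatorname{vec}(\dot Z)=\gamma\big(\hat H^\top\otimes B-(M\hat H)^\top\otimes I\big)\operatorname{vec}(Z)+O(\|Z\|^2).\tag{6}$$

*The eigenvalues of the linear part are those of the matrices $\gamma X_jS^{-1}$ for $j\notin\mathcal I$, where*

$$X_j:=R(\lambda_jI-M)R^\top=\gamma^{-1}\big(I-(1-\gamma\lambda_j)R\big)R^\top.\tag{7}$$

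**Definition 3 (Stability).** An eigenvalue of the linear part of eq. (6) is *dominating* if its real part is largest. An equilibrium is *stable* if this real part is negative, and *unstable* if it is positive.

If $H$ were the identity, the eigenvalues would be $\gamma(\lambda_j-\lambda_i)$ for $i\in\mathcal I$ and $j\notin\mathcal I$. Only the top subspace would be stable. In some cases the weights preserve these signs.

**Corollary 1.** ***(1)** Suppose $P$ is symmetric, or the columns of the equilibrium $\Phi$ are eigenvectors. Then $\Phi$ is stable if it spans the top subspace, and unstable otherwise. **(2)** Let $\omega$ be the minimum of $x^\top Px$ over unit vectors in the top subspace. If $\omega>\lambda_{d+1}$, every basis of that subspace is stable. If $\omega<\lambda_{d+1}$, some basis is unstable.*

Part (1) recovers the result of Le Lan et al. for eigenvector bases. However, stability depends on the basis. An orthonormal initialization stays orthonormal, so it never reaches a basis of non-orthogonal eigenvectors. We need a condition that applies to every basis.

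**Definition 4 (Admissible set).** A set $\mathcal I$ is *admissible* if $1\in\mathcal I$ and, for every $j\notin\mathcal I$, the number of $i\in\mathcal I$ with $\lambda_i<\lambda_j$ is even.

An admissible set consists of a nonempty initial run of indices followed by pairs of adjacent indices. The pairs may lie anywhere in the spectrum. There are $\binom{n-d+p}{p}$ admissible sets of size $d$, where $p=\lfloor(d-1)/2\rfloor$.

**Theorem 1.** *If $\mathcal I$ is not admissible, every basis of $V_{\mathcal I}$ is unstable. Consequently, for almost every initialization, if $\Phi_t$ converges then its limit spans $V_{\mathcal I}$ for an admissible $\mathcal I$.*

### 3.3 The Features

No further index set can be ruled out, even for orthonormal features.

**Theorem 2.** *Fix any $n\ge2$ and $\gamma\in(0,1)$.*

***(1)** There is a single chain for which every orthonormal basis of $V_{\mathcal I}$ is stable, simultaneously for all admissible $\mathcal I$ of size less than $n$.*

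***(2)** For each such $\mathcal I$, there is a chain for which every orthonormal basis of $V_{\mathcal I}$ is stable and $V_{\mathcal I}$ is orthogonal to all omitted eigenvectors.*

*In both cases, each of these subspaces is the limiting span for a nonempty open set of initializations.*

In particular, each is reached with positive probability from a Gaussian or a uniformly random orthonormal initialization. By Theorems 1 and 2, the largest possible number of subspaces with a stable basis is exactly $\binom{n-d+p}{p}$. This is exponential in $d$ when $n\ge2d$.

The top and bottom eigenvectors can even exchange roles.

**Corollary 2.** *Let $d\ge5$ be odd, $n\ge2d-1$ and $\gamma\in(0,1)$. There is a chain on which, from a uniformly random orthonormal initialization, the span of $\Phi_t$ converges to the top subspace with probability zero. With positive probability it converges to the span of $\mathbf 1$ and the bottom $d-1$ eigenvectors.*

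It is also possible that no subspace is learned.

**Theorem 3.** *Fix $d\ge4$ and $\gamma\in(0,1)$. There are chains $P_n$, one for each $n>d$, with the following properties.*

***(1)** For almost every orthonormal initialization, the span of $\Phi_t$ does not converge.*

***(2)** If $\Phi_0$ has i.i.d. centered Gaussian entries, the probability that $\Phi_t$ converges tends to zero as $n\to\infty$.*

### 3.4 When TD Finds the Top Eigenvectors

For $d\le2$ the only admissible set is the top one. A global argument then also rules out non-convergence.

**Theorem 4.** *Fix $n>d$ and $\gamma\in(0,1)$. If $d\le2$, every chain satisfies Global Selection. If $d\ge3$, there is a chain that satisfies neither Global nor Conditional Selection.*

**On simultaneous updates.** The additional attractors persist when both layers are trained together, in discrete time and with the same step size.

**Corollary 3.** *Suppose $V_{\mathcal I}$ has a stable basis. For every sufficiently small $\alpha$, there is a nonempty open set of initializations $(\Phi_0,W_0)$ from which eq. (1) converges to features spanning $V_{\mathcal I}$.*

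**On latent self-prediction.** The flow studied by Tang et al. (2023) and Voelcker et al. (2024) is

$$\dot\Phi=(I-\Pi)P\Phi F^\top,\qquad F=(\Phi^\top\Phi)^{-1}\Phi^\top P\Phi.\tag{8}$$

This is eq. (5) with a different weight matrix.

**Corollary 4.** *Theorem 2(1) also holds for eq. (8), with a chain whose eigenvalues are all positive.*

The instability statement in Proposition 1 of Voelcker et al. therefore does not hold for arbitrary bases of a non-top subspace either.

## 4 A Reparameterization that Restores the Top Eigenvectors

Corollary 1 gives conditions on $P$ under which the top subspace is stable, but an agent does not choose its environment. We would prefer a condition on the weights that works for every $P$.

The prediction can be written as

$$\Phi W=(\Phi H^{1/2})(H^{-1/2}W),$$

where the second factor has orthonormal rows. Taking the TD step in the first factor, with $H$ held fixed during the step, gives

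$$\dot\Phi=-(L\Phi W-I)\,W^\top(WW^\top)^{-1}.\tag{9}$$

This costs one additional $d\times d$ inversion and leaves the equilibria unchanged.

**Corollary 5.** *Under eq. (9), the span of $\Phi_t$ equals that of $e^{\gamma tP}\Phi_0$. For every $d$ and almost every initialization, it converges to the top subspace at rate $O(e^{-\gamma(\lambda_d-\lambda_{d+1})t})$.*

The ingredients here are known. The factor $(WW^\top)^{-1}$ is the preconditioner of scaled gradient descent (Tong et al., 2021), and the resulting dynamics is the subspace flow of Oja (1989). Ghosh & Bellemare (2020) also use subspace iteration to learn invariant representations. Theorems 2 and 3 show that in TD this preconditioner changes what is learned, as well as how quickly.

## 5 Discussion

We asked whether TD on auxiliary tasks selects the top eigenvectors with probability one. It does so on every chain satisfying Assumption 1 exactly when there are at most two features. Beyond that, the ordering of the eigenvalues imposes only the constant feature and a parity constraint, and it does not guarantee convergence.

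Our results concern expected updates with tabular features. We show that the additional attractors have open basins, but we do not estimate their size or how often they occur in applications. We also do not describe the limit sets in Theorem 3, or decide whether three features almost surely converge to some subspace.

## References

- Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
- Dovonon, G., Bronstein, M., & Kusner, M. (2024). Setting the record straight on Transformer oversmoothing. arXiv:2401.04301.
- Farebrother, J., et al. (2023). Proto-value networks: Scaling representation learning with auxiliary tasks. *ICLR*.
- Ghosh, D., & Bellemare, M. (2020). Representations for stable off-policy reinforcement learning. *ICML*.
- Jaderberg, M., et al. (2017). Reinforcement learning with unsupervised auxiliary tasks. *ICLR*.
- Khetarpal, K., et al. (2024). A unifying framework for action-conditional self-predictive reinforcement learning. arXiv:2406.02035.
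- Kokotović, P., Khalil, H., & O'Reilly, J. (1986). *Singular Perturbation Methods in Control*. Academic Press.
- Le Lan, C., Tu, S., Rowland, M., Harutyunyan, A., Agarwal, R., Bellemare, M., & Dabney, W. (2023). Bootstrapped representations in reinforcement learning. *ICML*. arXiv:2306.10171.
- Lee, J., et al. (2019). First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176.
- Lyle, C., Rowland, M., Ostrovski, G., & Dabney, W. (2021). On the effect of auxiliary tasks on representation dynamics. *AISTATS*.
- Mahadevan, S., & Maggioni, M. (2007). Proto-value functions. *JMLR*, 8.
- Oja, E. (1989). Neural networks, principal components, and subspaces. *International Journal of Neural Systems*, 1.
- Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
- Ostrowski, A., & Schneider, H. (1962). Some theorems on the inertia of general matrices. *J. Math. Anal. Appl.*, 4.
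- Senge, S. (2026). LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.37.5.
- Tang, Y., et al. (2023). Understanding self-predictive learning for reinforcement learning. *ICML*. arXiv:2212.03319.
- Tang, Y., & Munos, R. (2023). Towards a better understanding of representation dynamics under TD-learning. *ICML*. arXiv:2305.18491.
- Tong, T., Ma, C., & Chi, Y. (2021). Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*, 22.
- Tsitsiklis, J., & Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 42.
- Voelcker, C., Kastner, T., Gilitschenski, I., & Farahmand, A. (2024). When does self-prediction help? *RLC*. arXiv:2406.17718.

## Appendix: Proofs

A matrix is *Hurwitz* if all its eigenvalues have negative real part. We repeatedly use the fact that $X_jS^{-1}$ is similar to

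$$(S^{-1/2}R)\,(\lambda_jI-M)\,(S^{-1/2}R)^\top.\tag{10}$$

If the symmetric part of $\lambda_jI-M$ is positive (negative) definite, all eigenvalues of $X_jS^{-1}$ therefore have positive (negative) real part.

Also, $v_i\perp\mathbf 1$ for $i\ge2$, because $\mathbf 1$ is a left eigenvector. When $1\in\mathcal I$ we take $\mathbf 1/\sqrt n$ as the first column of $U$. Then $X_j$ is the direct sum of the negative number $(\lambda_j-1)/(1-\gamma)^2$ and a block on $V_{\mathcal I}\cap\mathbf 1^\perp$.

### A.1 The linearization

**Proof of Proposition 1.** The definition of $W$ gives $\Phi^\top(L\Phi W-I)=0$, so $\Phi^\top\dot\Phi=0$. Thus $\Phi^\top\Phi$ is conserved. Solutions stay in a compact set of full-rank matrices and exist for all time.

Moreover $\dot\Phi=(I-\Pi)\dot\Phi$. Since $(I-\Pi)W^\top=0$ and $(I-\Pi)L\Phi=-\gamma(I-\Pi)P\Phi$, we obtain eq. (5). The matrix $W$ has rank $d$, so $H\succ0$. Hence $\dot\Phi=0$ exactly when the span of $\Phi$ is invariant. As the eigenvalues are distinct, the invariant subspaces are the $V_{\mathcal I}$. ∎

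**Proof of Lemma 1.** Put $C=U^\top PU_\perp$. Since $PU=UM$,

$$P(U+U_\perp Z)=(U+U_\perp Z)(M+CZ)+U_\perp(BZ-ZM-ZCZ).$$

The projector $I-\Pi$ removes the first term, and $(I-\Pi)U_\perp=U_\perp+O(\|Z\|)$. At $Z=0$ we have $W=K^{-1}RU^\top$, so $H=K^{-1}RR^\top K^{-\top}$. Therefore

$$\dot\Phi=\gamma U_\perp(BZ-ZM)RR^\top K^{-\top}+O(\|Z\|^2),$$

uniformly for $K$ in compact sets of invertible matrices.

Now $U^\top\dot\Phi=\dot K$ and $U_\perp^\top\dot\Phi=\dot ZK+Z\dot K$. These give $\dot K=O(\|Z\|^2)$ and $\dot Z=\gamma(BZ-ZM)\hat H+O(\|Z\|^2)$, which is eq. (6).

The eigenvalues of $B$ are the $\lambda_j$ with $j\notin\mathcal I$. In an eigenbasis of $B$, the rows of $Z$ satisfy

$$\dot z_j=\gamma z_j(\lambda_jI-M)\hat H+O(\|Z\|^2)=\gamma z_jX_jS^{-1}+O(\|Z\|^2),\tag{11}$$

because $M$ and $R$ commute. The second expression in eq. (7) follows from $\gamma(\lambda_jI-M)=R^{-1}-(1-\gamma\lambda_j)I$. ∎

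The next lemma turns stability into statements about trajectories.

**Lemma 2.** ***(1)** Every solution starting close enough to a stable equilibrium converges to an equilibrium with the same span. **(2)** The initializations that converge to an unstable equilibrium form a null set. **(3)** If the orthonormal bases of $V_{\mathcal I}$ are unstable, then for almost every orthonormal initialization the span does not converge to $V_{\mathcal I}$.*

*Proof.* (1) Choose an inner product in which the linear part of eq. (6) is strictly dissipative. Near the equilibrium, $\frac{d}{dt}\|Z\|^2\le-c\|Z\|^2$ and $\|\dot K\|\le c'\|Z\|^2$ for some $c,c'>0$. The total movement of $K$ is then $O(\|Z_0\|^2)$. A solution starting close enough stays in this neighborhood, $Z$ tends to zero, and $K$ converges.

(2) We use the following consequence of the center-stable manifold theorem (Lee et al., 2019). For a $C^1$ self-map of a manifold with everywhere invertible derivative, only a null set of points converges to fixed points having an eigenvalue of modulus greater than one. Apply this to the time-one map of eq. (2).

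(3) Eq. (2) is equivariant under $\Phi\mapsto\Phi O$ for orthogonal $O$. Its restriction to orthonormal matrices therefore defines a smooth flow on the Grassmannian. The equilibria of this flow are the $V_{\mathcal I}$, with linearization (6) at $S=I$. Apply the same result to its time-one map. ∎

**Proof of Corollary 1.** (1) If $P$ is symmetric, the matrix (10) is symmetric and congruent to $\lambda_jI-M$. If the columns of $\Phi$ are eigenvectors, then $M=K\Lambda K^{-1}$ with $\Lambda$ diagonal. In that case $(\lambda_jI-M)\hat H$ is similar to $H^{1/2}(\lambda_jI-\Lambda)H^{1/2}$. In both cases Sylvester's law of inertia shows that the eigenvalues have the signs of the numbers $\lambda_j-\lambda_i$, $i\in\mathcal I$.

(2) If $\omega>\lambda_{d+1}$, the symmetric part of $\lambda_jI-M$ is negative definite for all $j>d$. If $\omega<\lambda_{d+1}$, some $x$ has $x^\top X_{d+1}x>0$. Choose the basis so that $S^{-1}=xx^\top+\eta I$. For small $\eta>0$, the trace of $X_{d+1}S^{-1}$ is positive. ∎

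**Proof of Theorem 1.** If $1\notin\mathcal I$, then $V_{\mathcal I}\perp\mathbf 1$. By eq. (4), $I-M$ has positive definite symmetric part. Taking $j=1$ gives instability.

Otherwise, some $j\notin\mathcal I$ has an odd number of selected eigenvalues below $\lambda_j$. The monic polynomial $\chi(s)=\det(sI-X_jS^{-1})$ satisfies

$$\chi(0)=\frac{(\det R)^2}{\det S}\prod_{i\in\mathcal I}(\lambda_i-\lambda_j)<0.$$

It therefore has a positive root. The final claim follows from Lemma 2(2). ∎

### A.2 The constructions

**The chain in eq. (3).** Let $h_1=\frac12(1,1,-1,-1)^\top$ and $h_2=\frac12(1,-1,1,-1)^\top$. Direct multiplication gives

$$Ph_1=0,\qquad Ph_2=0.7h_1-0.1h_2,\qquad Pv_2=0.1v_2.$$

Thus $V_{\{1,3,4\}}=\operatorname{span}(\mathbf 1,h_1,h_2)=v_2^\perp$. On the block spanned by $h_1,h_2$,

$$R=\frac1{109}\begin{pmatrix}109&63\\0&100\end{pmatrix},\qquad \operatorname{tr}(\gamma X_2)=\frac{209}{109}-0.91\cdot\frac{25850}{109^2}=-\frac{742.5}{109^2}<0.$$

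Also $\det X_2=(0.1)(0.2)(\det R)^2>0$. The block is Hurwitz, and Lemma 2(1) applies.

The general constructions use two kinds of block. Let $N_k$ be the $k\times k$ matrix with ones on the superdiagonal and zeros elsewhere. Let $E_k$ be the strictly upper triangular $k\times k$ matrix with all entries above the diagonal equal to one.

**Lemma 3.** *Fix $\rho>0$ and $\varepsilon\in(0,1)$. Consider real $k\times k$ matrices $M$ with real eigenvalues, and real numbers $\lambda$ outside their spectra, both depending on $\delta>0$. Put $R=(I-\gamma M)^{-1}$ and $X=R(\lambda I-M)R^\top$. Suppose that, as $\delta\to0$,*

$$R\to\rho(I+\varepsilon N),\qquad 1-\gamma\lambda\to1/\rho.$$

*Then the following hold for small $\delta$.*

***(1)** If $N=N_k$ and an even number of eigenvalues of $M$ lie below $\lambda$, then $X$ is Hurwitz.*

***(2)** If $N=E_3$, then $X$ has an eigenvalue with positive real part.*

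*Proof.* By eq. (7),

$$\gamma X\to-\rho\varepsilon\,(N+\varepsilon NN^\top).$$

(1) Here $NN^\top=\operatorname{diag}(1,\dots,1,0)$. The limit is triangular, with eigenvalue $-\rho\varepsilon^2$ of multiplicity $k-1$ and a simple eigenvalue $0$. So for small $\delta$, $X$ has $k-1$ eigenvalues $s_1,\dots,s_{k-1}$ with negative real part, closed under conjugation, and one real eigenvalue $s_k$ near zero. By the parity hypothesis,

$$\prod_{i=1}^k(-s_i)=(\det R)^2\det(M-\lambda I)>0.$$

The first $k-1$ factors have positive product, so $s_k<0$.

(2) The last row of $E_3+\varepsilon E_3E_3^\top$ is zero. Its leading block is

$$\begin{pmatrix}2\varepsilon&1+\varepsilon\\ \varepsilon&\varepsilon\end{pmatrix},$$

with determinant $\varepsilon^2-\varepsilon<0$. The limit thus has a real eigenvalue of each sign. The claim follows by continuity. ∎

To turn blocks into Markov chains, let the columns of $Q\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$, indexed by $2,\dots,n$. Set

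$$P=\tfrac1n\mathbf 1\mathbf 1^\top+QTQ^\top.\tag{12}$$

Its rows and columns sum to one. If $T$ has distinct real eigenvalues and $\|T\|_2<1/n$, then $P$ satisfies Assumption 1.

Given a strictly upper triangular matrix $N$, define $T$ by

$$(I-\gamma T)^{-1}=I+\varepsilon N+\delta D,\qquad D=\operatorname{diag}(n-1,\dots,1).\tag{13}$$

Fix $\varepsilon\in(0,1)$ small enough that $\|T\|_2<1/n$ for all small $\delta>0$. The matrix $T$ is triangular with diagonal $\lambda_2>\dots>\lambda_n>0$. These eigenvalues tend to zero with $\delta$.

**Proof of Theorem 2.** (1) Take $N=N_{n-1}$ in eq. (13). This is a single Jordan block, so its only invariant subspace of dimension $k$ is the span of the first $k$ coordinates.

Fix an admissible $\mathcal I$ and put $k=|\mathcal I|-1$. As $\delta\to0$, every limit point of $Q^\top(V_{\mathcal I}\cap\mathbf 1^\perp)$ in the Grassmannian is $N$-invariant. By compactness, this subspace converges to the span of the first $k$ coordinates. In suitable orthonormal bases, the corresponding block of $R$ therefore tends to $I+\varepsilon N_k$.

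By Lemma 3(1), $X_j$ is Hurwitz for every $j\notin\mathcal I$ once $\delta$ is small. For $k=0$ only the negative scalar block is present. There are finitely many pairs $(\mathcal I,j)$, so one $\delta$ works for all of them. Orthonormal bases have $S=I$ and are therefore stable.

(2) Let $N$ equal $N_k$ on the coordinates in $\mathcal I\setminus\{1\}$, and zero elsewhere. Then $V_{\mathcal I}$ is spanned by $\mathbf 1$ and the corresponding columns of $Q$. The remaining columns are the omitted eigenvectors, which gives orthogonality. Lemma 3(1) applies as before.

The statement about open sets is Lemma 2(1). ∎

**Proof of Corollary 2.** In eq. (13), let $N$ equal $E_3$ on coordinates $2,3,4$, equal $N_{d-1}$ on the last $d-1$ coordinates, and vanish elsewhere. Since $n\ge2d-1$, the last $d-1$ coordinates are disjoint from $\{2,\dots,d\}$.

The set $\{1,n-d+2,\dots,n\}$ is admissible because $d-1$ is even. Its orthonormal bases are stable by Lemma 3(1). The top subspace contains the $E_3$ block as an orthogonal invariant summand, so its orthonormal bases are unstable by Lemma 3(2). Now apply Lemma 2(1) and 2(3). ∎

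**Proof of Theorem 3.** We use eq. (12) with $T=D_+\oplus T_0\oplus D_-$. The three blocks have sizes $d-4$, $4$ and $n-d-1$.

*The chain.* Let $D_+$ be diagonal with distinct entries in $(\frac1{8d},\frac1{4d})$. Define $T_0$ by

$$(I-\gamma T_0)^{-1}=\rho(I+\varepsilon E_4)+\delta\operatorname{diag}(4,3,2,1).$$

Choose $\rho>1$ close to one and $\varepsilon$ small, so that $\|T_0\|_2<\frac1{8d}$ for small $\delta$. The eigenvalues of $T_0$ are distinct and positive.

The matrix $E_4$ has a single Jordan block. As in the proof of Theorem 2, the restriction of $(I-\gamma T_0)^{-1}$ to any three-dimensional invariant subspace tends to $\rho(I+\varepsilon E_3)$ in suitable orthonormal bases. Fix $\delta$ so that Lemma 3(2) applies to all four such subspaces, with $\lambda$ the omitted eigenvalue of $T_0$. None of these choices depends on $n$.

Let $D_-$ be diagonal with distinct entries in $(0,\eta)$. Here $\eta$ is smaller than $\frac1{2n}$ and than every eigenvalue of $T_0$. For $Q$ take the cosine basis, with entries $\sqrt{2/n}\cos(\pi k(a-\frac12)/n)$ for $a=1,\dots,n$ and $k=1,\dots,n-1$.

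The block $D_+\oplus T_0$ changes each entry of $P$ by at most $\frac{2d}{n}\cdot\frac1{4d}=\frac1{2n}$. The block $D_-$ changes it by less than $\frac1{2n}$. So Assumption 1 holds. The eigenvalues of $T_0$ have indices $d-2,\dots,d+1$.

*Instability.* Each $V_{\mathcal I}$ splits orthogonally over the blocks, and so does $X_j$. There are three cases.

1. Some $j\le d-3$ is omitted. Then $V_{\mathcal I}$ has a nonzero summand in the blocks $T_0\oplus D_-$. On it $\|M\|_2<\lambda_j$, so the corresponding block of $X_j$ has positive definite symmetric part.
2. All of $1,\dots,d-3$ are selected, as is an index $i$ of $D_-$. Then some index $j$ of $T_0$ is omitted, and $X_j$ has the scalar block $(\lambda_j-\lambda_i)/(1-\gamma\lambda_i)^2>0$.
3. The set $\mathcal I$ consists of $1,\dots,d-3$ and three indices of $T_0$. For the fourth index $j$, Lemma 3(2) applies.

In each case some $X_j$ with $j\le d+1$ has an eigenvalue with positive real part. A convergent trajectory on the Grassmannian must converge to an equilibrium, so Lemma 2(3) proves part (1).

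*Gaussian initialization.* In bases adapted to the blocks, the $d\times d$ matrices $X_j$ just used depend on $n$ only through the selected entries of $D_-$. Setting these entries to zero gives a finite family that is independent of $n$. By the same three cases, each member has an eigenvalue with positive real part.

By continuity there is $\kappa>0$, independent of $n$, such that every equilibrium with $\|S-I\|_2<\kappa$ is unstable whenever $\eta<\kappa$. Choose $\eta$ accordingly. Multiplying $S$ by a positive scalar does not affect instability.

At an equilibrium, $S$ has the same eigenvalues as $\Phi^\top\Phi$, which is conserved. If the entries of $\Phi_0$ have variance $\sigma^2$, the law of large numbers gives $\|\Phi_0^\top\Phi_0/(n\sigma^2)-I\|_2<\kappa$ with probability tending to one. On this event any limit of $\Phi_t$ is unstable. Lemma 2(2) proves part (2). ∎

### A.3 Global convergence

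**Proof of Theorem 4.** For $d\ge3$, the set $\{1,\dots,d-2,d,d+1\}$ is admissible and is not the top set. Theorem 2 gives the required chain. It remains to treat $d\le2$.

*Step 1: the constant vector is learned.* Put $e=\mathbf 1/\sqrt n$, $f=\|\Phi^\top e\|^2$ and $y=W^\top\Phi^\top e$. Since $L^\top e=(1-\gamma)e$, eq. (2) gives

$$\tfrac12\dot f=y^\top e-(1-\gamma)\|y\|^2.$$

The identity $WLW^\top=(\Phi^\top L\Phi)^{-\top}$ shows that $y^\top Ly=y^\top e$. Hence

$$\tfrac12\dot f=\gamma\,y^\top(I-P)y\ge0.$$

Almost every initialization has $f>0$. Let $\Omega$ be the $\omega$-limit set of such a solution. It is compact, connected and invariant, and $f$ is a positive constant on it. So on $\Omega$ the vector $y$ is nonzero and, by eq. (4), a multiple of $\mathbf 1$. As $y$ lies in the span of $\Phi$, every point of $\Omega$ has $\mathbf 1$ in its span. This proves the case $d=1$.

*Step 2: for $d=2$, the span converges.* Along a trajectory in $\Omega$, write $\Phi=[e,u]K$ with $u\perp e$ a unit vector. Define $M$, $R$ and $S$ as before, using $U=[e,u]$. Then $M$ and $R$ are diagonal, and $KHK^{-1}=RR^\top S^{-1}$ still holds. Multiply eq. (5) by $I-\Pi$ on the left and by $K^{-1}$ on the right. The second column gives

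$$\dot u=\gamma R_{22}^2\,(S^{-1})_{22}\,(I-uu^\top)Pu.$$

The scalar factor is positive. Thus $u(t)$ is proportional to $\exp(s(t)P)u(0)$ for a strictly increasing function $s$.

Write $u=\sum_{i\ge2}c_iv_i$ and $h=\sum_i\lambda_ic_i^2/\sum_ic_i^2$. The derivative of $h$ in $s$ is twice the variance of the $\lambda_i$ under weights proportional to $c_i^2$. So $h$ strictly increases along every non-equilibrium trajectory in $\Omega$. It takes finitely many values on equilibria.

The $\omega$-limit set of a precompact trajectory is internally chain transitive. If such a set carries a continuous strict Lyapunov function with finitely many values on equilibria, it consists of equilibria (Benaïm, 1999, Proposition 6.4). Since $\Omega$ is connected, the span of $\Phi_t$ converges to a single subspace $V_{\{1,i\}}$.

*Step 3: the basis converges.* Use the coordinates of Lemma 1 at $V_{\{1,i\}}$. Then $Z\to0$, and $K$ stays in a compact set of invertible matrices. Here $M=\operatorname{diag}(1,\lambda_i)$, so each $X_j$ is diagonal and invertible. Put $q=\sum_jz_jX_jz_j^\top$. By eq. (11), for large $t$ and some $c>0$,

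$$\dot q=2\gamma\sum_jz_jX_jS^{-1}X_jz_j^\top+O(\|Z\|^3)\ge c\|Z\|^2.$$

Since $q\to0$, the function $\|Z\|^2$ is integrable. As $\dot K=O(\|Z\|^2)$, the matrix $K$ converges, and so does $\Phi_t$. The only admissible set of size two is $\{1,2\}$, so Theorem 1 completes the proof. ∎

### A.4 Other updates

**Proof of Corollary 3.** Let $\Phi^*$ be a stable basis and $W^*$ its weights in eq. (2). Substitute $\Phi=\rho\tilde\Phi$ and $W=\tilde W/\rho$. Eq. (1) becomes an Euler step of size $\alpha/\rho^2$ for

$$\dot{\tilde\Phi}=-(L\tilde\Phi\tilde W-I)\tilde W^\top,\qquad \dot{\tilde W}=-\rho^4\,\tilde\Phi^\top(L\tilde\Phi\tilde W-I).$$

At $(\Phi^*,W^*)$ its Jacobian has the form

$$\begin{pmatrix}J_{11}&J_{12}\\ \rho^4J_{21}&\rho^4J_{22}\end{pmatrix}.$$

The block $J_{22}$ is left multiplication by $-\Phi^{*\top}L\Phi^*$, which is Hurwitz.

As $\rho\to\infty$, the eigenvalues split into two groups (Kokotović et al., 1986, Chapter 2). One group, divided by $\rho^4$, tends to the spectrum of $J_{22}$. The other tends to the spectrum of $J_{11}-J_{12}J_{22}^{-1}J_{21}$. This last matrix is the Jacobian of eq. (2). By Lemma 1 it has $d^2$ zero eigenvalues, and the rest have negative real part.

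For every $\rho$, the points $(\Phi^*K,K^{-1}W^*)$ form a $d^2$-dimensional manifold of equilibria. This supplies $d^2$ exact zero eigenvalues. Fix $\rho$ large, so that all other eigenvalues have negative real part.

Choose local coordinates $(p,z)$ in which this manifold is $z=0$. The Euler map has the form

$$z\mapsto A(p)z+O(\|z\|^2),\qquad p\mapsto p+O(\|z\|).$$

For small $\alpha$, the matrix $A$ has spectral radius less than one at the base point. In an adapted norm, $z$ therefore contracts geometrically nearby and the increments of $p$ are summable. All sufficiently close initializations converge to a point of the manifold. ∎

**Proof of Corollary 4.** The derivation of eq. (6), and Lemma 2(1), apply with $\gamma H$ replaced by $F^\top$. At an orthonormal basis, the matrices that determine stability become $(\lambda_jI-M)M^\top$. The block of the constant vector is $\lambda_j-1<0$.

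In eq. (12) take $T=\rho(I+\varepsilon N_{n-1})+\delta D$, with $\varepsilon=\frac12$ and $\rho=\frac1{2n}$. Its eigenvalues are distinct and positive. As in Theorem 2(1), the remaining block tends, as $\delta\to0$, to

$$-\rho^2\varepsilon\,(N_k+\varepsilon N_kN_k^\top).$$

The determinant of the negative of this block is $\prod_{i\in\mathcal I\setminus\{1\}}\lambda_i(\lambda_i-\lambda_j)$, which is positive for admissible $\mathcal I$. The argument of Lemma 3(1) shows that the block is Hurwitz for small $\delta$. ∎

**Proof of Corollary 5.** By eq. (5), eq. (9) reads $\dot\Phi=\gamma(I-\Pi)P\Phi$. It conserves $\Phi^\top\Phi$, so solutions exist for all time. The matrix $Y_t=e^{-\gamma tP}\Phi_t$ satisfies

$$\dot Y=-\gamma Y(\Phi^\top\Phi)^{-1}\Phi^\top P\Phi,$$

so its column span is constant.

Expand $\Phi_0$ in the eigenbasis of $P$. Let $C_1$ be the first $d$ rows of coefficients and $C_2$ the rest. Let $\Lambda_1,\Lambda_2$ be the corresponding diagonal matrices of eigenvalues. For almost every $\Phi_0$, the matrix $C_1$ is invertible. The span of $\Phi_t$ is then the graph, over the top subspace, of

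$$e^{\gamma t\Lambda_2}\,C_2C_1^{-1}\,e^{-\gamma t\Lambda_1}=O\big(e^{-\gamma(\lambda_d-\lambda_{d+1})t}\big).$$

This proves the stated rate. ∎
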